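# A Randomly Shifted Low-Discrepancy Sampler That Is Universally Consistent Only for Nonlinear Learners

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider noise-free regression of a bounded measurable function, sampled along a deterministic sequence translated by one uniform random shift. In every dimension we construct a computable sequence such that (i) its dispersion is $O(n^{-1/d})$ and its discrepancy is $O((\log n)^d/n)$ (ii) one deterministic learner converges almost surely in $L^2$ for every target (iii) every learner that is linear in the labels fails to converge to some target, with probability one. The weights in (iii) may be signed, unbounded, randomized and tailored to the sequence and the shift, and even the integral of the target is missed. The separation concerns almost sure convergence: a linear learner does converge in mean.

## 1 INTRODUCTION

(Teytaud et al., 2007) ask how far a sampler can be derandomized while remaining universally consistent (UC), meaning that some learner recovers every measurable target with values in $[0,1]$ almost surely. They show that finitely many random bits per point do not suffice, and they propose adding one random shift to a well-distributed sequence. Their definition leaves the learner free. Two kinds can be distinguished:

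1. **Linear learners** combine the labels with weights that do not depend on the labels. Examples are nearest-neighbor, kernel, local polynomial and ridge estimates with label-independent tuning. They suffice for independent sampling (Stone, 1977; Devroye et al., 1994).
2. **Nonlinear learners** may use the labels to decide which observations to trust.

The natural improvement of a consistency result for a derandomized sampler is that a learner of the first kind still works. We show that this can be impossible even when the sampler is UC.

**Limitations of known positive results.** Averages over randomly shifted nested grids converge almost surely (Jessen, 1934), as do averages over scrambled nets (Owen and Rudolf, 2021). (LaVictoire, 2009) extracts almost surely convergent subsequences of weighted averages under a Fourier condition. For general shifted low-discrepancy points, (Hofstadler and Rudolf, 2023) prove convergence in mean. They obtain almost sure convergence for medians of independent copies under an additional variance bound. Theorem 2.4 of (Teytaud et al., 2007) asserts UC for every shifted sequence with dispersion $O(n^{-1/d})$ and vanishing discrepancy, and defers the proof to a separate report. We neither use nor endorse that general assertion, and we prove UC for our sequence directly.

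**Limitations of known negative results.** Divergence for bounded functions is known for Riemann sums (Rudin, 1964) and for many other averages (Bourgain, 1988; Akcoglu et al., 1996; Karagulyan, 2012). These theorems do not provide another method that succeeds on the same data. (Hanneke, 2021) and (Blanchard, 2022) give learnable processes on which the nearest-neighbor rule fails, but there the process is built against a given rule. The whole class of linear estimators can be suboptimal in *rate* (Donoho and Johnstone, 1998). We know of no earlier UC sampler that defeats this whole class at the level of consistency.

**Overview of results.** We answer two questions.

1. *Is a linear learner enough for convergence in mean?* Yes, for every dense sequence (Proposition 2.2, a standard observation).
2. *If a randomly shifted low-discrepancy sequence is UC, is it UC with a linear learner?* Not always, in any dimension (Theorem 2.3).

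## 2 MATHEMATICAL ANALYSIS

Let $\mathbb T=\mathbb R/\mathbb Z$ and $e(x)=e^{2\pi ix}$, and identify $D=[0,1)^d$ with $\mathbb T^d$. A *target* is a measurable function $f:D\to[0,1]$.

**Definition 2.1** *Let $Y=\{y_1,y_2,\dots\}\subset D$. The **shifted sampler** draws $s$ uniformly in $D$ and queries $x_n=s+y_n$. A learner maps the first $n$ labelled points to a function $f_n$. It is **UC** if $\|f_n-f\|_2\to0$ almost surely for every target $f$. It is **linear** if $f_n=\sum_{m\le n}f(x_m)W_{n,m}$, where the $W_{n,m}\in L^2(D)$ may depend on $s$ and on further randomness, but not on $f$. A **linear rule** is a sequence*
$$I_nf=\sum_{z\in Y}w_n(z)f(s+z),$$
*where the $w_n(z)$ are real random variables not depending on $f$, and each $w_n$ almost surely has finite support.*

For a linear learner, $\int f_n$ is a linear rule. The *dispersion* of the first $n$ points is the largest distance from a point of $D$ to them. Their *discrepancy* is the largest error of their empirical measure on boxes anchored at $0$.

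**Proposition 2.2 (Linearity is enough in mean)** *If $Y$ is dense, the nearest-neighbor learner on the torus satisfies $\mathbb E\|f_n-f\|_2^2\to0$ for every target.*

**Proof:** Let $y(v)$ be the point nearest to $v$ among $y_1,\dots,y_n$. The expectation equals $\int_D\|f(\cdot+y(v))-f(\cdot+v)\|_2^2\,dv$, and translation is continuous in $L^2$. ∎

**Theorem 2.3 (Nonlinearity can be necessary)** *For every $d\ge1$ there is a computable sequence of rational points of $D$ with the following properties.*

*(a) Its dispersion is $O(n^{-1/d})$ and its discrepancy is $O((\log n)^d/n)$.*

*(b) For every linear rule there is a target $f$ with $\mathbb P(I_nf\to\int f)=0$. Hence for every linear learner there is a target with $\mathbb P(\|f_n-f\|_2\to0)=0$.*

*(c) Some deterministic learning algorithm is UC for its shifted sampler.*

**Interpretation:** For each $i$, the point set splits into three parts, up to finitely many points. Any one part can be misled, for an arbitrarily long stretch of time, by a set of measure $O(2^{-i})$. The three parts, however, are very unlikely to be misled at the same time. A linear learner must put a third of its weight on some part without looking at the labels. A nonlinear learner can wait until all the parts agree.

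Parts (a), (b) and (c) are proved in Sections 3.2, 3.3 and 3.5.

## 3 THE SAMPLER AND ITS LEARNERS

The letter $C$ denotes absolute constants. We omit the subscript $i$ when it is fixed.

### 3.1 The Point Set

**Parameters.** For $i\ge1$ let $\delta=\delta_i=2^{-i}/100$. Fix continuous piecewise linear functions $\varphi^\pm:\mathbb T\to[0,1]$ with rational data, such that

- $\varphi^+$ is nonzero and supported in $[2\delta,3\delta]$;
- $\varphi^-$ equals $1$ on $[-2\delta,7\delta]$ and is supported in $[-3\delta,8\delta]$.

For a large integer $\lambda=\lambda_i$, put
$$\gamma(b)=\lambda b(1-b)\bmod 1\quad(0\le b\le1),\qquad K=\lambda/\delta,$$
$$a^\pm=\int\varphi^\pm\circ\gamma,\qquad h^\pm=\frac{\varphi^\pm\circ\gamma}{a^\pm}-1.$$
The map $\gamma:\mathbb T\to\mathbb T$ is $\lambda$-Lipschitz, and $\gamma(0)=0$.

Van der Corput's second derivative bound gives $|\int_0^1e(j\gamma(b)-mb)\,db|\le C(|j|\lambda)^{-1/2}$ for all integers $j\ne0$ and $m$. Expanding $\varphi^\pm$ in Fourier series, we get $a^\pm\to\int\varphi^\pm$ as $\lambda\to\infty$. We also get $\sup_m|\widehat{h^\pm}(m)|\le\varepsilon$ for an explicit positive $\varepsilon=\varepsilon_i=O_\delta(\lambda^{-1/2})$. Starting from $K_0=2$, we can therefore choose the $\lambda_i$ successively so that
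$$K_i\ge K_{i-1},\qquad a_i^-\le12\delta_i,\qquad K_{i-1}\varepsilon_i+K_i\varepsilon_i^3\le\delta_i^4.\tag{1}$$

**Trees.** *Level* $i$ consists of three rooted trees $\tau_{i,1},\tau_{i,2},\tau_{i,3}$. Their vertices have depths $0,\dots,K_i-1$, and each vertex of depth less than $K_i-1$ has countably infinitely many children. Number the vertices of all the trees computably by $1,2,\dots$, with parents before children. Let $j(l)$ be the depth of vertex $l$.

Choose primes $p_1<p_2<\cdots$ such that, for $l$ in level $i$,
$$p_l>l^d,\qquad p_l\ge2^lK_i,\qquad\sum_{|m|\ge p_l/2}|\widehat{h_i^\pm}(m)|\le2^{-l-1}\varepsilon_i.\tag{2}$$
This can be done effectively because $h_i^\pm$ is Lipschitz.

**The group.** Let $g_l=(1,l,\dots,l^{d-1})/p_l\in\mathbb T^d$. Let $G_k$ be the group generated by $g_1,\dots,g_k$, and let $G=\bigcup_kG_k$. Each $z\in G$ is uniquely $\sum_lz_lg_l$ with $z_l\in\mathbb Z/p_l$.

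A character of $G$ is a sequence $\chi=(\chi_l)$ with $\chi_l\in\mathbb Z/p_l$, acting by $\chi(z)=e(\sum_l\chi_lz_l/p_l)$. We write characters additively. Let $|\chi|$ be the number of nonzero coordinates, and $|\chi|_J$ the number of those in $J$. For $q\in\mathbb Z^d$, let $\chi^q$ be the character $z\mapsto e(q\cdot z)$. We use two facts.

**(G1)** If $q\ne0$, then $\chi^q_l\ne0$ for all large $l$. Indeed, $0<|\sum_aq_al^{a-1}|<p_l$ for large $l$.

**(G2)** Every finite string $(\chi_1,\dots,\chi_k)$ is the beginning of $\chi^q$ for infinitely many $q$. Take $q=(q_1,0,\dots,0)$ and use the Chinese remainder theorem.

**The points.** For a vertex $l$ of level $i$, define
$$\pi_l(z)=\sum_vz_v/p_v\in\mathbb T,\qquad c_l(z)=\gamma_i\big(\pi_l(z)+j(l)/K_i\big),$$
where $v$ runs along the path from the root to $l$, endpoints included. For $\omega\in\{1,2,3\}^{\mathbb N}$, let $Y_{k,\omega}$ be the set of $z\in G_k$ such that every vertex $l\le k$, say $l\in\tau_{i,r}$, satisfies
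$$c_l(z)\in[\delta_i,4\delta_i]\ \text{ if }r=\omega_i,\qquad c_l(z)\notin(-\delta_i,6\delta_i)\ \text{ if }r\ne\omega_i.\tag{3}$$
For each $k$, only finitely many entries of $\omega$ matter. Our point set is
$$Y=\bigcup_{k\ge1,\ \omega}Y_{k,\omega}.$$
It is a computably enumerable set of rational points. Since $\gamma_i(0)=0$ violates both conditions in (3),
$$\text{if $l$ is a root, $z\in Y$ and $z_l=0$, then }z\in G_{l-1}.\tag{4}$$

### 3.2 Equidistribution

Fix a tree $\tau$ of level $i$, an integer $k$, a sign and $t\in\mathbb C$. Give variables $\beta_l\in\mathbb T$, for $l\in\tau$ with $l\le k$, the complex density $\prod_l(1+th^\pm(\beta_l))$, which has total mass one. Put
$$b_l=\beta_l-j(l)/K,\qquad z_l=\lfloor p_l\{b_l-b_{\mathrm{parent}(l)}\}\rfloor.$$
Braces denote the fractional part, and $b_{\mathrm{parent}(l)}=0$ at the root. Let $\nu_t^\pm$ be the image of this density under the map to $\sum_lz_lg_l$.

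This is a probability measure for $t\in[0,1]$. For $t=0$ it is uniform on the group generated by these $g_l$. It is also a probability measure for the sign $-$ and
$$t=t_i:=-a^-/(1-a^-),\qquad|t_i|\le13\delta,$$
because $1+t_ih^-=(1-\varphi^-\circ\gamma)/(1-a^-)$.

By (2), $\pi_l(z)$ is within $1/K$ of $b_l$, so $c_l(z)$ is within $\delta$ of $\gamma(\beta_l)$. Thus $\nu_1^+$ obeys the first condition in (3), and $\nu_{t_i}^-$ obeys the second. Let $\mu_{k,\omega}$ be the product measure on $G_k$ that uses, at each level $i$, $\nu_1^+$ on $\tau_{i,\omega_i}$ and $\nu_{t_i}^-$ on the other two trees. It is supported in $Y_{k,\omega}$.

For $\chi$ finitely supported in $\tau$, put $P_\chi^\pm(t)=\int\chi\,d\nu_t^\pm$. This polynomial does not depend on $k$ once $[1,k]$ contains the support of $\chi$. Also $P_0^\pm=1$.

**Lemma 3.1 (Fourier decay)** *We have $|P_\chi^\pm(t)|\le2$ for $|t|\le1/\varepsilon$, and $P_\chi^\pm$ vanishes at $0$ to order at least $|\chi|/K$. Consequently, for $\chi\ne0$ and $|t|\le1$,*
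$$|P_\chi^\pm(t)|\le2\varepsilon^{\lceil|\chi|/K\rceil}\le8\varepsilon\,4^{-|\chi|/K}\le4^{-|\chi|/K}.\tag{5}$$

**Proof:** The function $c\mapsto e(\chi_l\lfloor p_lc\rfloor/p_l)$ has its spectrum in $\chi_l+p_l\mathbb Z$. Hence $\chi(z)$, as a function of $(b_l)$, has only frequencies $(m_l)$ satisfying
$$\sum_{v\succeq l}m_v\equiv\chi_l\pmod{p_l}\quad\text{for all }l,$$
where $v\succeq l$ ranges over $l$ and its descendants numbered at most $k$. Its Fourier coefficients have modulus at most one. So $P_\chi^\pm(t)$ is a sum, over these frequencies, of monomials of degree $\#\{l:m_l\ne0\}$ and modulus at most $\prod_{l:m_l\ne0}|t\,\widehat{h^\pm}(m_l)|$.

Each $l$ with $\chi_l\ne0$ has some $v\succeq l$ with $m_v\ne0$, and each $v$ serves at most $K$ vertices $l$. This gives the order of vanishing.

Now let $|t|\le1/\varepsilon$, and sum over the $m_l$ one at a time, smallest index first. With the later variables fixed, $m_l$ runs over one residue class modulo $p_l$. At most one member of the class has $|m_l|<p_l/2$, and it contributes at most $1$. By (2), the others contribute at most $2^{-l-1}$ in total. The whole sum is thus at most $\prod_l(1+2^{-l-1})<2$. Schwarz's lemma and $\varepsilon\le1/8$ give (5). ∎

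**Proof of Theorem 2.3(a):** By (G1) and (5), every nontrivial Fourier coefficient of $\mu_{k,\omega}$ tends to $0$ as $k\to\infty$. Hence $Y$ is dense.

We order $Y$ by following the Halton sequence, whose discrepancy is $O((\log n)^d/n)$ (Halton, 1960). By the Chinese remainder theorem, any $n$ consecutive Halton points have dispersion $O(n^{-1/d})$. If $n$ is a power of two, let $y_n$ be the first unused element of $Y$. Otherwise, take the next Halton point and let $y_n$ be the first unused element of $Y$ within distance $2^{-n}$ of it in $[0,1)^d$. This lists all of $Y$.

All but $O(\log n)$ of the first $n$ points lie within $1/n$ of their Halton points, so the discrepancy bound is preserved. The Halton points with indices in $(n/4,n/2]$ are matched to within $2^{-n/4}$, which gives the dispersion bound. ∎

### 3.3 Linear Learners Fail

Fix a linear rule. We shall refute the following hypothesis.

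**(H)** There is an event $\Omega_0$ of positive probability such that, for every target $f$, $I_nf\to\int f$ almost surely on $\Omega_0$.

Assume (H), and condition on $\Omega_0$ until (H) is refuted. The law of $s$ is still absolutely continuous. By linearity, convergence holds for all bounded measurable complex $f$. Put $\widehat w_n(\chi)=\sum_zw_n(z)\chi(z)$. Applying (H) to exponentials gives, almost surely,
$$\widehat w_n(0)\to1,\qquad\widehat w_n(\chi^q)\to0\quad(q\ne0).\tag{6}$$

The first lemma is a form of the Banach principle of (Bellow and Jones, 1996).

**Lemma 3.2** *Under (H), for every $\eta>0$ there are $\theta>0$ and $N$ such that $\mathbb P(\sup_{n\ge N}|I_nf|>\eta)\le\eta$ for all complex $f$ with $|f|\le1$ and $\|f\|_1\le\theta$.*

**Proof:** The targets form a complete metric space in $L^1$. This space is the union over $N$ of the sets
$$\Big\{f:\ \mathbb P\Big(\sup_{n\ge N}\Big|I_nf-\int f\Big|>\eta/16\Big)\le\eta/16\Big\}.$$
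These sets are closed: pass to an almost everywhere convergent subsequence and apply Fatou's lemma. By Baire's theorem, one of them contains a closed ball with some center $f_0$ and radius $\theta\le\eta/2$.

A target $g$ with $\|g\|_1\le\theta$ is the difference of $\min(f_0+g,1)$ and $\min(f_0,1-g)$, which both lie in the ball. Split $f$ into four such functions $g$, and use $|\int f|\le\eta/2$. ∎

Signed weights could keep relying on early observations forever. We exclude this with random test functions, in the spirit of (Bourgain, 1988).

**Lemma 3.3 (Each label is forgotten)** *Under (H), $w_n(z)\to0$ almost surely for every $z\in Y$.*

**Proof:** Suppose that $\limsup_n|w_n(z)|>a>0$ on an event of probability $2\kappa>0$. Choose a root $l$ with $z\in G_{l-1}$. Let $\Psi$ be the group of characters supported in $[1,l]$, and let $A=|\Psi|$. By (4), no other point of $Y$ has the same first $l$ coordinates as $z$. Fourier inversion gives, for every character $\chi$,
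$$w_n(z)\chi(z)=A^{-1}\sum_{\psi\in\Psi}\widehat w_n(\chi+\psi)\overline{\psi(z)}.\tag{7}$$
Take $\theta,N$ from Lemma 3.2 for some $\eta<\min(a/(16A),\kappa/(2A))$. Choose an integer $M\ge\theta^{-2}$, and then $R$ with $(1-A^{-M})^R\le1/2$.

*A family of characters.* We construct indices $l=k_0<\dots<k_R$ and characters $\chi[\xi]$, for $\xi\in\Psi^R$. Their first $l$ coordinates are zero, and their first $k_j$ coordinates depend only on $\xi_1,\dots,\xi_j$.

At stage $j$, for each $(\xi_1,\dots,\xi_j)$, use (G2) to choose $q\ne0$ such that $\chi^q$ agrees with $\chi[\xi]+\xi_j$ up to coordinate $k_{j-1}$. By (6), on our event there is almost surely a first $n_j\ge N$ such that $|w_{n_j}(z)|>a$ and $|\widehat w_{n_j}(\chi^q)|<a/2$ for these finitely many $q$. Choose a deterministic $k_j$ so that $w_{n_j}$ is supported in $G_{k_j}$, except with probability at most $\kappa/R$. Continue $\chi[\xi]$ up to coordinate $k_j$ by copying $\chi^q$. After stage $R$, complete it with zeros.

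On an event $\Omega_1$ of probability at least $\kappa$, we now have for all $j$ and $\xi$
$$\operatorname{supp}w_{n_j}\subset G_{k_j},\qquad|w_{n_j}(z)|>a,\qquad|\widehat w_{n_j}(\chi[\xi]+\xi_j)|<a/2.\tag{8}$$

*Test functions.* Draw independent uniform $\xi^1,\dots,\xi^M\in\Psi^R$ and independent uniform phases $\zeta_{t,\psi}$. By (G2), choose distinct frequencies $q_{t,\psi}$, as functions of the $\xi^t$, whose characters agree with $\chi[\xi^t]+\psi$ on $G_{k_R}$. Put
$$f_\psi(x)=M^{-1}\sum_{t=1}^M\zeta_{t,\psi}\,e(q_{t,\psi}\cdot x).$$
Then $|f_\psi|\le1$ and $\|f_\psi\|_1\le M^{-1/2}\le\theta$. For a fixed outcome in $\Omega_1$,
$$I_{n_j}f_\psi=M^{-1}\sum_t\zeta'_{t,\psi}\,\widehat w_{n_j}(\chi[\xi^t]+\psi),$$
where the phases $\zeta'_{t,\psi}=\zeta_{t,\psi}e(q_{t,\psi}\cdot s)$ are independent of $(\xi^1,\dots,\xi^M)$.

Condition on these phases and on the first $j-1$ entries of every $\xi^t$. Then $\widehat w_{n_j}(\chi[\xi^t]+\psi)$ is a function $v_t(\xi_j^t,\psi)$. By (7) and (8), each $t$ has a $\psi_t$ with
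$$|v_t(0,\psi_t)|>a,\qquad|v_t(\psi_t,\psi_t)|<a/2.$$
Some $\psi$ equals $\psi_t$ for at least $M/A$ values of $t$. For each of them, switching $\xi_j^t$ from $0$ to $\psi$ changes $I_{n_j}f_\psi$ by a complex number of modulus greater than $a/(2M)$.

Any finite family of complex numbers has a subfamily whose sum has modulus at least a quarter of the sum of all the moduli. So two choices of $(\xi_j^t)_t$ give values of $I_{n_j}f_\psi$ more than $a/(8A)$ apart. Therefore $\max_\psi|I_{n_j}f_\psi|>\eta$ with conditional probability at least $A^{-M}$.

By the choice of $R$, this happens for some $j$ with probability at least $1/2$. Fubini's theorem gives one realization of one $f_\psi$ with $\mathbb P(\sup_{n\ge N}|I_nf_\psi|>\eta)\ge\kappa/(2A)>\eta$. This contradicts Lemma 3.2. ∎

**Lemma 3.4** *Hypothesis (H) is false.*

**Proof:** Take $\theta,N$ from Lemma 3.2 with $\eta=0.1$, and fix $i$ with $12\delta_i\le\theta$. Let $Y^r$ be the set of $z\in Y$ with $c_l(z)\in[\delta,4\delta]$ at the root $l$ of $\tau_{i,r}$, and put $W_n^r=\sum_{z\in Y^r}w_n(z)$.

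By (3), all but finitely many points of $Y$ lie in exactly one $Y^r$. Lemma 3.3 and (6) give $W_n^1+W_n^2+W_n^3\to1$. Fix $r$ such that $\limsup_nW_n^r\ge1/3$ on an event of probability at least $1/3$.

Let $l_0$ be the root of $\tau_{i,r}$. Given $l_j$, with $j<K$, there is almost surely on that event a first $n_j\ge N$ such that
$$W_{n_j}^r>0.3,\qquad\sum_{z\in Y\cap G_{l_j}}|w_{n_j}(z)|<0.1.$$
Choose $l_{j+1}>l_j$ so large that $w_{n_j}$ is supported in $G_{l_{j+1}-1}$, except with probability at most $1/(6K)$. If $j<K-1$, choose it among the children of $l_j$. All these requirements hold together with probability at least $1/6$.

Choose $q\ne0$ such that the first $l_K$ coordinates of $\chi^q$ are $1$ at $l_0,\dots,l_{K-1}$ and $0$ elsewhere. The set
$$E=\{x\in D:\gamma(q\cdot x)\in[0,5\delta]\}$$
has measure at most $a^-\le\theta$.

Consider an outcome where the requirements hold. Pick $j\in\{0,\dots,K-1\}$ with $q\cdot s$ within $1/(2K)$ of $j/K$ in $\mathbb T$. Let $z$ be in the support of $w_{n_j}$ but not in $G_{l_j}$. Then $q\cdot z=\pi_{l_j}(z)$, so $\gamma(q\cdot(s+z))$ is within $\delta/2$ of $c_{l_j}(z)$. Also, $z\in Y_{k,\omega}$ for some $\omega$ and some $k>l_j$. By (3),
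$$s+z\in E\iff\omega_i=r\iff z\in Y^r.$$
Hence $I_{n_j}1_E>0.3-0.1$. Thus $\sup_{n\ge N}I_n1_E>0.2$ with probability at least $1/6$, contradicting Lemma 3.2. ∎

**Proof of Theorem 2.3(b):** Return to the unconditioned probability, and let $F(f)$ be the event that $I_nf\not\to\int f$. Choose a countable family of targets $f^{(j)}$ maximizing the probability of $\bigcup_jF(f^{(j)})$. On the complement of this union, every target gives almost sure convergence. By Lemma 3.4, the complement is null.

Put $f=\sum_{j\ge1}2^{-j}U_jf^{(j)}$, with independent uniform $U_j\in[0,1]$. Fix an outcome in $F(f^{(j)})$ and all coefficients other than $U_j$. By linearity, at most one value of $U_j$ gives $I_nf\to\int f$. By Fubini's theorem, $\mathbb P(F(f))=1$ for almost every choice of coefficients. ∎

### 3.4 A Maximal Inequality

A *symbol* is a function $\Phi$ on finitely supported characters. For $k\ge0$ it defines an operator $\Phi_k$, which multiplies $\widehat f(q)$ by $\Phi(\chi_1^q,\dots,\chi_k^q,0,0,\dots)$. This operator is a convolution over the finite group $G_k$, so it is defined pointwise.

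The next proof uses random restriction of coordinates, a standard decoupling device, to reduce to martingales.

**Lemma 3.5** *Let $J\subset\mathbb N$ and $L\ge2$, and suppose that $|\Phi(\chi)|\le\eta\,4^{-|\chi|_J/L}$ for all $\chi$. Let $f\in L^2$ and $d_k=(\Phi_k-\Phi_{k-1})f$. For each $k\in J$, let $A_k$ be a measurable set and $H_k$ a finite subgroup of $\mathbb T^d$ such that*

- *$A_k$ is invariant under $g_l$ for all $l\in J$ with $l\le k$;*
- *$d_k$ is $H_k$-invariant, and $A_k$ contains at most a fraction $\alpha$ of each coset of $H_k$.*

*Then*
$$\Big\|\sup_n\Big|\sum_{k\in J,\,k\le n}1_{A_k}d_k\Big|\Big\|_2\le6L\eta\sqrt\alpha\,\|f\|_2.$$
*One may always take $A_k=D$, $H_k=\{0\}$ and $\alpha=1$.*

**Proof:** By monotone convergence, we may restrict $n$ to a finite range. The spectrum of $d_k$ lies in $\{q:\chi_k^q\ne0\}$. Put $Z_k(q)=\{l\in J:l<k,\ \chi_l^q\ne0\}$.

Let $S$ contain each element of $J$ independently with probability $1/L$. Define $d_k^S$ by
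$$\widehat{d_k^S}(q)=L\,1_{\{k\in S\}}\,1_{\{S\cap Z_k(q)=\emptyset\}}\,(1-1/L)^{-|Z_k(q)|}\,\widehat{d_k}(q).$$
Then $\mathbb E_Sd_k^S=d_k$.

Fix $S$, and let $\mathcal F_k$ be the $\sigma$-field of sets invariant under all $g_l$ with $l\in S$ and $l\le k$. For $k\in S$, the function $1_{A_k}d_k^S$ is $\mathcal F_{k-1}$-measurable and has mean zero on every orbit of $g_k$. These functions are therefore reverse martingale differences. Doob's inequality for the tail sums, together with the $H_k$-invariance of $d_k^S$, gives
$$\Big\|\sup_n\Big|\sum_{k\in J,\,k\le n}1_{A_k}d_k^S\Big|\Big\|_2^2\le9\sum_{k\in J}\|1_{A_k}d_k^S\|_2^2\le9\alpha\sum_{k\in J}\|d_k^S\|_2^2.$$

We have $4^{-1/L}\le1-1/L$ and $|\widehat{d_k}(q)|\le2\eta\,4^{-|Z_k(q)|/L}|\widehat f(q)|$. Hence
$$\mathbb E_S\sum_{k\in J}\|d_k^S\|_2^2\le4L\eta^2\sum_q|\widehat f(q)|^2\sum_{k\in J:\,\chi_k^q\ne0}4^{-|Z_k(q)|/L}.$$
In the inner sum, $|Z_k(q)|$ takes the successive values $0,1,2,\dots$, so that sum is at most $L$. Jensen's inequality in $S$ finishes the proof. ∎

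### 3.5 A Consistent Nonlinear Learner

Put $T_k^\omega f(x)=\int f(x+z)\,d\mu_{k,\omega}(z)$. For each $k$, the finitely many numbers $T_k^\omega f(s)$ can be computed from a long enough sample.

For a finite word $\sigma=(\omega_1,\dots,\omega_i)$, define $T_k^\sigma$ in the same way, but with the uniform measure on all levels above $i$. These operators serve only in the analysis. In particular, $T_k^\emptyset$ averages over $G_k$. By reverse martingale convergence and the density of $G$, as in (Jessen, 1934),
$$T_k^\emptyset f\to\int f\quad\text{almost everywhere.}\tag{9}$$

For $\sigma$ of length $i-1$, put $\Delta_k^{\sigma r}=T_k^{\sigma r}-T_k^\sigma$. Then
$$T_k^\omega-T_k^\emptyset=\sum_{i\ge1}\Delta_k^{\omega_1\dots\omega_i},\tag{10}$$
with finitely many nonzero terms.

The symbols of $T^{\sigma r}$ and $T^\sigma$ share a factor $B(\chi)$ coming from the levels other than $i$. It vanishes if $\chi$ has a nonzero coordinate above level $i$. By (5),
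$$|B(\chi)|\le4^{-|\chi|_O/K_{i-1}},\tag{11}$$
where $O$ is the set of vertices outside level $i$.

The symbol of $\Delta^{\sigma r}$ vanishes at $0$ and, by (5) and (11), is bounded by $8\varepsilon_i4^{-|\chi|/K_i}$. Lemma 3.5 with $J=\mathbb N$ shows that its maximal operator is bounded on $L^2$. By (G1), $\Delta_k^{\sigma r}$ annihilates any given trigonometric polynomial for large $k$. By density, for every $f\in L^2$,
$$\|\Delta_k^{\sigma r}f\|_2\le8\varepsilon_i\|f\|_2,\qquad\Delta_k^{\sigma r}f\to0\ \text{ in $L^2$ and almost everywhere.}\tag{12}$$

**Lemma 3.6 (The three parts do not fail together)** *Let $f$ be a target and let $\sigma$ have length $i-1$. Outside a set of measure at most $C\delta_i^2$,*
$$\sup_k\ \min_{r\in\{1,2,3\}}|\Delta_k^{\sigma r}f|\le C\delta_i.$$

**Proof:** Given $r$, call the other two indices $r'$ and $r''$.

*Step 1: making two of the trees uniform.* Let $V_k^r(t)$ be the function obtained like $T_k^{\sigma r}f$, but with $\nu_t^-$ on $\tau_{i,r'}$ and $\tau_{i,r''}$. It is a polynomial in $t$. It equals $T_k^{\sigma r}f$ at $t=t_i$, and it takes values in $[0,1]$ for $t\in[0,1]$. Write $V_k^r=Q_k^r+R_k^r$, where $Q_k^r$ collects the terms of degree at most two.

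The part of the symbol that depends on $t$ is $P_{\chi'}^-(t)P_{\chi''}^-(t)$, where $\chi'$ and $\chi''$ are the restrictions of $\chi$ to those two trees. By Lemma 3.1, this product is bounded by $4$ for $|t|\le1/\varepsilon$, and it vanishes at $0$ to order at least $o=\lceil(|\chi'|+|\chi''|)/K\rceil$. By Cauchy's estimates, for $|t|\le1$ the sum of its terms of degree at least three has modulus at most
$$8\varepsilon^{\max(3,o)}\le512\,\varepsilon^34^{-o}.$$
With (5) and (11), the symbol of $R^r(t)$ is bounded by $512\,\varepsilon^34^{-|\chi|/K}$. It vanishes at $\chi=0$. Lemma 3.5 and (1) give
$$\big\|\sup_k|R_k^r(t)|\big\|_2\le CK\varepsilon^3\le C\delta^4\qquad(|t|\le1).$$

Thus, outside a set of measure $C\delta^6$, we have $|R_k^r(t)|\le\delta$ for all $k$, all $r$ and all $t\in\{t_i,0,\frac12,1\}$. There, the quadratic $Q_k^r$ is bounded by $2$ at $0,\frac12,1$, so its coefficients are bounded by $16$. Since $|t_i|\le13\delta$, we obtain
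$$|\Delta_k^{\sigma r}f-u_k^r|\le C\delta,\qquad\text{where }u_k^r=V_k^r(0)-T_k^\sigma f.\tag{13}$$

*Step 2: independence on cosets.* Let $H_k^r$ be generated by the $g_l$ with $l\in\tau_{i,r}$ and $l\le k$. The function $u_k^r$ is invariant under $H_k^{r'}+H_k^{r''}$. It is obtained by convolving a $[0,1]$-valued function with $\nu_1^+-\nu_0^+$ over $H_k^r$. By (5) and Parseval's identity, its mean square on each coset of $H_k^r$ is at most $4\varepsilon^2$. So $\{|u_k^r|>\delta/2\}$ fills at most a fraction $16\varepsilon^2/\delta^2$ of each such coset.

The set
$$A_k^r=\{|u_k^{r'}|>\delta/2\}\cap\{|u_k^{r''}|>\delta/2\}$$
is $H_k^r$-invariant. On a coset of $H_k^{r'}+H_k^{r''}$, its two conditions depend on different summands. It therefore fills at most a fraction $\alpha=(16\varepsilon^2/\delta^2)^2$ of that coset.

*Step 3: all times at once.* Write $\tau=\tau_{i,r}$ and
$$X_n^r=\sum_{k\le n,\ k\in\tau}1_{A_k^r}(u_k^r-u_{k-1}^r)+\sum_{k\le n,\ k\notin\tau}(u_k^r-u_{k-1}^r).$$
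By (5) and (11), the symbol of $u^r$ is bounded by
$$8\varepsilon\,4^{-|\chi|_\tau/K}\,4^{-|\chi|_{\mathbb N\setminus\tau}/K_{i-1}}.$$

Apply Lemma 3.5 to the first sum with $J=\tau$, $L=K$ and $H_k=H_k^{r'}+H_k^{r''}$. For $k\in\tau$, this group is the same at times $k-1$ and $k$, so the increment is invariant as required. Apply the lemma to the second sum with $J=\mathbb N\setminus\tau$, $L=K_{i-1}$ and $\alpha=1$. By (1),
$$\big\|\sup_n|X_n^r|\big\|_2\le C\big(K\varepsilon^3\delta^{-2}+K_{i-1}\varepsilon\big)\le C\delta^2.$$
Outside a set of measure $C\delta^2$, we thus have $|X_n^r|\le\delta/4$ for all $n$ and $r$.

At such a point, suppose that $|u_k^r|>\delta$ for all three $r$. Since $u_0^r=0$, there is a last time $k'<k$ at which $|u_{k'}^r|\le\delta/2$ for some $r$. For this $r$, the point belongs to $A_l^r$ whenever $k'<l\le k$. Hence
$$\delta/2<|u_k^r-u_{k'}^r|=|X_k^r-X_{k'}^r|\le\delta/2,$$
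a contradiction. So $\min_r|u_k^r|\le\delta$ for every $k$, and (13) proves the lemma. ∎

**Proof of Theorem 2.3(c):** Fix a target $f$.

*One estimate is nearly right at every late time.* Since $\sum_i3^i\delta_i^2<\infty$, the Borel–Cantelli lemma shows that almost every $s$ satisfies the bound of Lemma 3.6 for all sufficiently long words. Take $i_0$ large. For each $k$, set $\omega_1=\dots=\omega_{i_0}=1$, and choose the later entries successively by that lemma. By (10) and (12),
$$\limsup_k\min_\omega|T_k^\omega f(s)-T_k^\emptyset f(s)|\le C\sum_{i>i_0}\delta_i.$$
Letting $i_0\to\infty$ and using (9),
$$\min_\omega\Big|T_k^\omega f(s)-\int f\Big|\to0\quad\text{almost surely.}\tag{14}$$

*All estimates nearly agree infinitely often.* Consider the observable spread
$$\rho_k=\max_\omega T_k^\omega f(s)-\min_\omega T_k^\omega f(s).$$
By (10), $\|\rho_k\|_2\le2\sum_{\sigma\ne\emptyset}\|\Delta_k^\sigma f\|_2$. This tends to $0$ by (12) and dominated convergence, because $\sum_i3^i\varepsilon_i<\infty$. Hence $\liminf_k\rho_k=0$ almost surely.

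*Estimating the integral.* Given $n$ labels, consider those $k\le n$ for which all the sets $s+Y_{k,\omega}$ have been observed. Select one minimizing $\rho_k+1/k$ and output $T_k^{(1,1,\dots)}f(s)$. Output $0$ if there is none. Selection by agreement between estimates goes back at least to (Lepskii, 1990).

The minimum tends to $0$, so the selected $k$ tends to infinity and its spread tends to $0$. By (14), the output converges almost surely to $\int f$.

*Estimating the function.* Let $(e_j)$ be the real trigonometric orthonormal basis. The functions $fe_j$ and $f^2$ have known bounds, and their values at the sample points are known. After rescaling them to $[0,1]$, the procedure above gives estimates $b_{n,j}\to\int fe_j$ and $v_n\to\|f\|_2^2$, almost surely.

Let $J_n$ be the largest $J\in\{1,\dots,n\}$ with $\sum_{j\le J}b_{n,j}^2\le v_n+1/J$, or $0$ if there is none. Output
$$f_n=\sum_{j\le J_n}b_{n,j}e_j.$$
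By Bessel's inequality, each fixed $J$ eventually qualifies, so $J_n\to\infty$. Thus $\limsup_n\|f_n\|_2\le\|f\|_2$, and every coefficient of $f_n$ converges to that of $f$. This implies $\|f_n-f\|_2\to0$.

The weights of $\mu_{k,\omega}$ are computable, and the argument is unchanged if the spreads and estimates are computed to precision $1/n$. The learner is therefore a deterministic algorithm. ∎

## 4 CONCLUSION

Replacing independent sampling by a random shift can preserve universal consistency while changing the kind of learner that is needed.

1. **Dispersion and discrepancy do not guarantee a consistent linear learner**, even together with the knowledge that the sampler is UC. A criterion for UC of all shifted sequences therefore cannot reduce to the existence of an almost surely convergent weighted quadrature.
2. **For integration, very little nonlinearity is needed in our example.** The output always belongs to one fixed sequence of positive linear averages. The labels only determine which term is reported, and Theorem 2.3(b) shows that no label-independent choice works.
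3. **The scope is limited.** The sequence is specially constructed, and the failure concerns almost sure convergence over all measurable targets. Clipped or cross-validated estimates are nonlinear and are not covered by the lower bound.
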